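\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsfonts,amsmath,amssymb,times}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent {\bf Proof \ }}{\hfill ~$\dashv$\par\medskip}
\renewcommand{\phi}{\varphi}
\newcommand{\m}{{\mathcal M}}
\newcommand{\lang}{{\mathcal L}}
\newcommand{\rules}{{\mathcal R}}
\newcommand{\imp}{\rightarrow}
\newcommand{\powerset}{\mathcal P}
\newcommand{\Lab}{\mathit{Lab}}
\newcommand{\case}[1]{\par\medskip\noindent{\bf #1}}

\begin{document}
\title{The Truth Lemma of multi-agent $APAL$\\ needs a countable language}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the Truth Lemma of arbitrary public announcement logic $APAL$, over nonempty sets of atoms and agents, holds exactly when the language is countable or there is a single agent. With at least two agents and a language of any uncountable size $\kappa$, satisfiability of maximal consistent theories is $\Sigma^1_1$-complete over $\kappa$. No $\Sigma^1_1$ set of truth-preserving rules is then strongly complete, and in particular no set of at most $\kappa$ such rules, however many premises they have. Completeness for single formulas holds in every cardinality.
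\end{abstract}

\section{Introduction}

Arbitrary public announcement logic ($APAL$) \cite{apal} adds to the logic of \cite{plaza} a modality $\Box$ that ranges over all epistemic announcements. Its axiomatization has an infinitary rule, with one premise for each epistemic formula. (A finitary variant proposed in \cite{apal} turned out to be unsound; see \cite{tba}.) The standard completeness proof is due to Balbiani and van Ditmarsch \cite{bvd}. It rests on two statements. The Lindenbaum Lemma says that {\em every consistent theory is included in a maximal consistent theory}. The Truth Lemma says that {\em the formulas true at a maximal consistent theory in the canonical model are exactly its members}. Together they give strong completeness. The proof is for countably many atoms and agents. In epistemic logic and in public announcement logic such an assumption can simply be dropped. We ask whether it can be dropped for $APAL$, if necessary at the price of further rules.

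Completeness for single formulas survives in all languages, and with one agent so do both lemmas. Suppose however that there are at least two agents and that the language has uncountable size $\kappa$. Then both lemmas fail, and we prove the following. {\em For every $\Sigma^1_1$ set of truth-preserving rules there is an unsatisfiable maximal consistent theory that is closed under these rules, and all of whose subsets of size less than $\kappa$ are satisfiable.} Here $\Sigma^1_1$ is the analogue over $\kappa$ of ``analytic''. Every set of at most $\kappa$ rules is $\Sigma^1_1$, whether it is definable or not, and the axiomatization of $APAL$ has just $\kappa$ rule instances. The bound is exact, in the sense that the set of all truth-preserving rules, which is trivially strongly complete, has a $\Sigma^1_1$ complement. The proofs are in ZFC and make no assumption on $\kappa$ other than uncountability.

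Countability is a familiar hypothesis in infinitary completeness proofs. General Lindenbaum lemmas assume countably many rules \cite{bcl}. The omitting types theorem fails for uncountable languages, by an example of Fuhrken even for complete theories \cite{fuhrken}. In modal logic, Golshani, Stepanov and Zoghifard \cite{gsz} recently showed that provability logic is not strongly complete for ordinal spaces when there are more than $2^{\aleph_0}$ atoms. Such examples refute one given calculus or criterion. To exclude a whole class of calculi we use a lower bound on descriptive complexity, as Farah and Magidor \cite{fm} did for omitting types in metric structures. We know of no earlier study of $APAL$ in uncountable languages.

Our theories say that some accessible world carries a solution of a constraint problem. The difficulty is that they must be maximal: they have to decide every formula, with any nesting of $\Box$, from finitely much information about the problem. We first arrange that finite information does not reveal whether there is a solution (Lemma~\ref{hide}). We then make the problem so homogeneous (Lemma~\ref{enrich}) that a back-and-forth argument in the manner of Fra\"{\i}ss\'e decides all formulas (Lemma~\ref{invariance}).

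\section{Syntax}

Throughout, $Atm$ and $Agt$ are disjoint nonempty sets of atoms and of agents, of any cardinality.

\begin{definition}[Language]
The set $\lang$ of formulas is given by the following grammar, where $p\in Atm$ and $a\in Agt$:
\[ \phi::=p\mid\bot\mid\neg\phi\mid(\phi\vee\phi)\mid K_{a}\phi\mid[\phi]\phi\mid\Box\phi. \]
A formula is {\em epistemic} iff it contains neither $[\cdot]$ nor $\Box$.
\end{definition}
We use the usual Boolean abbreviations and the duals $\hat K_a\phi=\neg K_a\neg\phi$, $\langle\psi\rangle\phi=\neg[\psi]\neg\phi$ and $\Diamond\phi=\neg\Box\neg\phi$. The letter $\kappa$ always denotes the size of the language:
\[ \kappa=|\lang|=\max\{|Atm|,|Agt|,\aleph_0\}. \]

\begin{definition}[Necessity form]
Necessity forms are built from a placeholder $\sharp$ by the grammar $\xi::=\sharp\mid\phi\imp\xi\mid K_a\xi\mid[\phi]\xi$. We write $\xi(\psi)$ for the result of putting $\psi$ in the place of $\sharp$.
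\end{definition}

\section{Semantics}

\begin{definition}[Model]
A model $\m=(W,R,V)$ has a nonempty set $W$ of worlds, an equivalence relation $R_a$ on $W$ for each agent $a$, and a set $V(p)\subseteq W$ for each atom $p$. Its restriction to $U\subseteq W$ is denoted $\m|U$.
\end{definition}

\begin{definition}[Semantics]
Truth sets are given by $\|p\|^\m=V(p)$, the Boolean clauses, and
\[ \begin{array}{lcl}
s\in\|K_a\phi\|^\m & \mbox{iff} & s'\in\|\phi\|^\m \mbox{ whenever } sR_as', \\
s\in\|[\psi]\phi\|^\m & \mbox{iff} & s\notin U \mbox{ or } s\in\|\phi\|^{\m|U}, \mbox{ where } U=\|\psi\|^\m, \\
s\in\|\Box\phi\|^\m & \mbox{iff} & s\in\|[\psi]\phi\|^\m \mbox{ for every epistemic } \psi.
\end{array} \]
Truth sets in $\m|\emptyset$ are empty by convention. A set of formulas is {\em satisfiable} iff all its members are true at one world of some model.
\end{definition}
An induction on $\xi$ shows that $\xi(\Box\phi)$ is true at a world iff $\xi([\psi]\phi)$ is true there for every epistemic $\psi$.

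\section{Axiomatization}

A {\em rule} is a pair $(\Gamma,\phi)$ of a set of premises $\Gamma\subseteq\lang$ and a conclusion $\phi$. Thus each instance of a rule scheme counts as one rule. We recall the system of \cite{apal,bvd}.

\begin{definition}[Axiomatization $APAL$]
The axioms are the instances of tautologies, the $S5$ axioms for each $K_a$, the distribution of $[\phi]$ and of $\Box$ over implication, and
\[ \begin{array}{ll}
{[\phi]}p\leftrightarrow(\phi\imp p), & [\phi]\bot\leftrightarrow\neg\phi, \\
{[\phi]}\neg\psi\leftrightarrow(\phi\imp\neg[\phi]\psi), & [\phi](\psi\vee\chi)\leftrightarrow[\phi]\psi\vee[\phi]\chi, \\
{[\phi]}K_a\psi\leftrightarrow(\phi\imp K_a[\phi]\psi),\quad & [\phi][\psi]\chi\leftrightarrow[\langle\phi\rangle\psi]\chi, \\
\Box\phi\imp[\psi]\phi \mbox{ for epistemic } \psi. &
\end{array} \]
The rules are modus ponens $(R0)$, necessitation for $K_a$, $[\psi]$ and $\Box$, and
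\[ (R4)\qquad (\{\xi([\psi]\phi):\psi\mbox{ epistemic}\},\ \xi(\Box\phi)). \]
The closure of the axioms under the rules is denoted $APAL$.
\end{definition}
All members of $APAL$ are valid. We now say which other calculi we compare it with.

\begin{definition}[Strong completeness]
A rule $(\Gamma,\phi)$ is {\em sound} iff it preserves truth, that is, iff $\Gamma\cup\{\neg\phi\}$ is unsatisfiable. A set $\rules$ of sound rules is {\em strongly complete} iff for every sound $(\Gamma,\phi)$, the closure of $\Gamma$ under $\rules$ contains $\phi$.
\end{definition}
As in \cite{bvd}, rules that only preserve validity serve to produce theorems. They are accounted for here by allowing any valid formulas as rules without premises.

\begin{definition}[$\Sigma^1_1$ set]\label{sigma}
Let $|J|\leq\kappa$, and identify subsets of $J$ with their characteristic functions. A {\em pattern} is a pair $(t,\zeta)$ of a finite partial function $t$ from $J$ to $\{0,1\}$ and a finite partial function $\zeta$ from $\kappa$ to $\kappa$. A set $B$ of patterns defines the set of all $A\subseteq J$ for which
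\begin{quote}
there is a $z:\kappa\imp\kappa$ such that for no $(t,\zeta)\in B$, $A$ extends $t$ and $z$ extends $\zeta$.
\end{quote}
We call $z$ a {\em witness} for $A$. The subsets of $\powerset(J)$ so defined are the $\Sigma^1_1$ sets. A set $\rules$ of rules is $\Sigma^1_1$ iff $\{\Gamma:(\Gamma,\phi)\in\rules\}$ is a $\Sigma^1_1$ subset of $\powerset(\lang)$ for every $\phi$.
\end{definition}
In other words, the $\Sigma^1_1$ sets are the projections of the closed subsets of $2^J\times\kappa^\kappa$, in the product topology with discrete factors. By Skolemization they include all sets that are existential second-order definable over a structure of size $\kappa$ containing $J$. A map $f:\powerset(J)\imp\powerset(J')$ is {\em continuous} iff for each $j\in J'$ there is a finite $J_0\subseteq J$ such that $A\cap J_0$ determines whether $j\in f(A)$.

The next lemma is proved as for analytic sets of reals.

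\begin{lemma}\label{closure}
Closed sets are $\Sigma^1_1$. The $\Sigma^1_1$ sets are closed under unions of at most $\kappa$ sets, finite intersections, projections and continuous preimages. Some $\Sigma^1_1$ subset of $\powerset(\kappa)$ has a complement that is not $\Sigma^1_1$.
\end{lemma}
\begin{proof}
For a union, one coordinate of the witness names a member of the union. For intersections and projections, the witness is split into two halves of size $\kappa$. Continuous preimages of closed sets are closed.

For the last claim, list the patterns for $J=\kappa$ as $(t_\alpha,\zeta_\alpha)$, $\alpha<\kappa$. Let $X_A$ be the set defined by $\{(t_\alpha,\zeta_\alpha):\alpha\in A\}$, and let $X=\{A:A\in X_A\}$. The condition ``for some $\alpha\in A$, $A$ extends $t_\alpha$ and $z$ extends $\zeta_\alpha$'' is open, so $X$ is $\Sigma^1_1$. Every $\Sigma^1_1$ subset of $\powerset(\kappa)$ is some $X_A$, and it differs from the complement of $X$ at $A$.
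\end{proof}

Since singletons are closed, every set of at most $\kappa$ rules is $\Sigma^1_1$.

\begin{lemma}\label{violate}
If $\rules$ is a $\Sigma^1_1$ set of rules, then $\{x\subseteq\lang: x\mbox{ is not closed under }\rules\}$ is $\Sigma^1_1$.
\end{lemma}
\begin{proof}
It is the union, over all $\phi$, of the projections of the sets $\{(x,\Gamma):\phi\notin x,\ \Gamma\subseteq x,\ (\Gamma,\phi)\in\rules\}$. Apply Lemma~\ref{closure}.
\end{proof}

\section{Canonical model}

In this section we collect what remains true of the construction in \cite{bvd}.

\begin{definition}[Theory]
A {\em theory} is a superset of $APAL$ closed under $(R0)$ and $(R4)$. It is {\em consistent} iff it omits $\bot$, and {\em maximal} iff it contains $\phi$ or $\neg\phi$ for each $\phi$. We put $x+\phi=\{\psi:\phi\imp\psi\in x\}$ and $K_ax=\{\psi:K_a\psi\in x\}$.
\end{definition}
If $x$ is a theory, then so are $K_ax$ and $x+\phi$. The latter includes $x\cup\{\phi\}$, and it is consistent iff $\neg\phi\notin x$ \cite[Lemmas 3 and 4]{bvd}. These facts only use that necessity forms are closed under $K_a$ and under implication from a formula, so they hold for all $\kappa$. The formulas true at a world always form a maximal consistent theory.

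\begin{definition}[Canonical model]
The domain $W^c$ of $\m^c$ consists of the maximal consistent theories, $xR^c_ay$ iff $K_ax\subseteq y$, and $x\in V^c(p)$ iff $p\in x$. A set $Y\subseteq W^c$ is {\em full} iff whenever $x\in Y$ and $K_a\phi\notin x$, there is a $y\in Y$ with $K_ax\subseteq y$ and $\phi\notin y$.
\end{definition}

\begin{lemma}[\cite{bvd}]\label{source}
\begin{enumerate}
\item If $Y$ is full and $x\in Y$, then for all $\phi$, $\phi\in x$ iff $x\in\|\phi\|^{\m^c|Y}$.
\item If the Lindenbaum Lemma holds, then $W^c$ is full, and so the Truth Lemma holds.
\item If $\kappa=\aleph_0$, then the Lindenbaum Lemma holds.
\end{enumerate}
\end{lemma}
Item 1 is what the proof of \cite[Lemmas 11 and 12]{bvd} shows, as its induction uses no property of the domain other than fullness.\footnote{In the arXiv version, the $\Box$-depth of $[\phi]\psi$ is the maximum of the depths of $\phi$ and $\psi$. It should be read as their sum. Otherwise $[\chi][\theta]\psi$, for epistemic $\theta$, need not precede $[\chi]\Box\psi$ when $\chi$ contains $\Box$. With the sum, all inequalities used in the induction hold.} For item 2 one extends $K_ax+\neg\phi$, as in \cite[Lemma 7]{bvd}. Item 3 is \cite[Lemma 5]{bvd}.

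\begin{lemma}\label{weak}
For all $\kappa$, every countable subset of a consistent theory is satisfiable. In particular, every valid formula belongs to $APAL$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be a countable subset of the consistent theory $x$. By adding symbols in $\omega$ rounds, choose countable nonempty sets of atoms and agents whose language $\lang_0$ includes $\Gamma$ and has the following property, both for $y=APAL$ and for $y=x$: if $\xi(\Box\phi)\in\lang_0\setminus y$, then $\xi([\psi]\phi)\notin y$ for some epistemic $\psi\in\lang_0$. Then $APAL\cap\lang_0$ contains the axioms and is closed under the rules of the system for $\lang_0$, so it contains the theorems of that system. Hence $x\cap\lang_0$ is a consistent theory of $\lang_0$. By Lemma~\ref{source}, it is satisfied in a model for $\lang_0$.

Expand this model by making the other atoms false and giving the other agents the identity relation. In every restriction of the expansion, an epistemic formula is equivalent to the formula of $\lang_0$ obtained by replacing the new atoms by $\bot$ and erasing the new operators $K_c$. So $\Box$ ranges over the same restrictions as before, and by induction the formulas of $\lang_0$ keep their truth sets. Thus $\Gamma$ is satisfiable. Finally, if $\phi\notin APAL$, apply this to $\{\neg\phi\}\subseteq APAL+\neg\phi$.
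\end{proof}

\begin{lemma}\label{single}
If there is only one agent, then the Lindenbaum Lemma holds for all $\kappa$.
\end{lemma}
\begin{proof}
With one agent, every formula is equivalent to an epistemic one \cite{apal}. We check that this does not depend on $\kappa$. Fix a finite set $P$ of atoms. The {\em profile} of a world consists of its valuation on $P$ and the set of valuations on $P$ occurring in its equivalence class. By induction, two worlds $s,s'$ with the same profile, in any two models, agree on all formulas with atoms in $P$. For $K_a\phi$ and $[\psi]\phi$, use that the same profiles occur in the two classes. For $\Box\phi$, answer an announcement $\psi$ true at $s$ by the Boolean formula that describes the valuations on $P$ of the $\psi$-worlds in the class of $s$. After these announcements, $s$ and $s'$ again have the same profile. There are finitely many profiles, each defined by an epistemic formula, so the equivalence follows.

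By Lemma~\ref{weak}, a consistent theory is finitely satisfiable. By the compactness of epistemic logic it is satisfied at some world. The formulas true there form the required extension.
\end{proof}

\begin{lemma}\label{upper}
The set of all satisfiable subsets of $\lang$ is $\Sigma^1_1$.
\end{lemma}
\begin{proof}
A set $\Gamma$ is satisfiable iff there is a full set $\{y_\alpha:\alpha<\kappa\}$, listed possibly with repetitions, such that $\Gamma\subseteq y_0$. From right to left this is Lemma~\ref{source}. From left to right, start with a world satisfying $\Gamma$, close under choosing a refuting world for each false formula $K_a\phi$, and take the theories of these worlds in the original model.

A function $z:\kappa\imp\kappa$ can record the sets $y_\alpha$, a premise outside $y_\alpha$ for each instance of $(R4)$ whose conclusion is outside $y_\alpha$, and the index of a suitable $y_\beta$ for each $K_a\phi\notin y_\alpha$. Any error in such a record shows in finitely many coordinates of $\Gamma$ and $z$.
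\end{proof}

It follows that the set of unsound rules is $\Sigma^1_1$.

\section{Conflict graphs}

In this section and the next, $\kappa$ is uncountable. We first construct the constraint problems that our theories will describe.

\begin{definition}[Conflict graph]
A {\em conflict graph} consists of a set $I$ of {\em indices}, a set $N$ of {\em nodes} disjoint from $I$ and partitioned into nonempty {\em parts} $N_i$ ($i\in I$), and a symmetric {\em conflict} relation that holds only between nodes of different parts. A {\em selection} is a function $\sigma$ on a subset of $I$, with $\sigma(i)\in N_i$, no two of whose values conflict. A {\em solution} is a selection defined on all of $I$. The graph is
\begin{itemize}
\item {\em loose} iff for every index $i$ and finite $F\subseteq N$, some node of $N_i$ conflicts with no node of $F$;
\item {\em flexible} iff every finite selection extends to a solution.
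\end{itemize}
A family $(G_A)_{A\subseteq J}$ of conflict graphs is {\em continuous} iff they all have the same indices and parts, and for any two nodes there is a finite $J_0\subseteq J$ such that $A\cap J_0$ determines whether they conflict in $G_A$.
\end{definition}

The next lemma is where uncountability is essential. We keep $\omega$ candidate witnesses, of which only one has to be correct. The first ordinal missed by a function $\omega\imp\omega_1$ determines which one, and no finite part of the function reveals this.

\begin{lemma}\label{hide}
Let $X\subseteq\powerset(J)$ be $\Sigma^1_1$. There is a continuous family $(H_A)_{A\subseteq J}$ of loose conflict graphs with at most $\kappa$ nodes such that $H_A$ is flexible if $A\in X$, and has no solution if $A\notin X$.
\end{lemma}
\begin{proof}
Let the set $B$ of patterns define $X$. Write each ordinal $\beta$ as $\delta+n(\beta)$, where $\delta$ is zero or a limit and $n(\beta)<\omega$. Consider the following variables:
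\begin{itemize}
\item $f_0$, whose only value is $0$, and $f_m$ for $0<m<\omega$, with values in $\omega_1$;
\item $h_\beta$ for $0<\beta<\omega_1$, with values in $\beta$;
\item $z_{n,\alpha}$ for $n<\omega$ and $\alpha<\kappa$, with values in $\kappa$.
\end{itemize}
A {\em condition} is an assignment of values to finitely many variables. The indices are the tuples $i=(\beta,m,t,\zeta)$ with $0<\beta<\omega_1$, $m<\omega$ and $(t,\zeta)\in B$. The part $N_i$ contains a node $(i,c)$, said to {\em carry} $c$, for every condition $c$ of one of the following kinds:
\begin{enumerate}
\item[(a)] $c$ gives the value $\beta$ to some $f_l$;
\item[(b)] $c$ is defined on $f_m$ and on $h_\beta$, and gives them different values;
\item[(c)] for some $\alpha$ in the domain of $\zeta$, $c$ gives $z_{n(\beta),\alpha}$ a value other than $\zeta(\alpha)$.
\end{enumerate}
It also contains one {\em special} node. In $H_A$ this node carries $\{f_1\mapsto\beta\}$ if $A$ extends $t$, and the empty condition otherwise. Nodes of different parts conflict iff the conditions they carry disagree on some variable.

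The family is continuous, because each $t$ is finite. Each $H_A$ is loose: given $F$, use the condition $\{f_l\mapsto\beta\}$ for some $l>0$ such that no node of $F$ mentions $f_l$.

\case{Case $A\notin X$.} Suppose that there is a solution. The conditions carried by its values are pairwise compatible, so they are included in one total assignment. We identify the variables with their values in it. Let $\beta$ be the least ordinal outside $\{f_l:l<\omega\}$. Then $0<\beta<\omega_1$. Since $h_\beta<\beta$, there is an $m$ with $f_m=h_\beta$. The function $z:\alpha\mapsto z_{n(\beta),\alpha}$ is not a witness for $A$, so for some $(t,\zeta)\in B$, $A$ extends $t$ and $z$ extends $\zeta$. Now consider the index $(\beta,m,t,\zeta)$. The assignment includes no condition of kind (a), (b) or (c) for this index, nor the condition of its special node. This is a contradiction.

\case{Case $A\in X$.} Let $z$ be a witness for $A$, let $\sigma$ be a finite selection, and let $c$ be the union of the conditions carried by its values. Choose $k<\omega$ such that $c$ mentions no variable $z_{k,\alpha}$. Choose a limit ordinal $\delta<\omega_1$ above all values that $c$ gives to variables $f_l$, and above all $\beta$ such that $c$ mentions $h_\beta$. Put $\gamma=\delta+k$. As $\gamma$ is countable, $c$ extends to a total assignment with
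\[ \{f_l:l<\omega\}=\gamma,\qquad h_\beta=\gamma\ \mbox{ for all }\beta>\gamma,\qquad z_{k,\alpha}=z(\alpha)\ \mbox{ for all }\alpha. \]
For every index $(\beta,m,t,\zeta)$, some node of its part carries a condition included in this assignment. If $\beta<\gamma$, there is one of kind (a). If $\beta>\gamma$, there is one of kind (b). If $\beta=\gamma$ and $A$ does not extend $t$, take the special node. If $\beta=\gamma$ and $A$ extends $t$, then $z$ does not extend $\zeta$, and as $n(\gamma)=k$ there is one of kind (c). Choosing such nodes outside the domain of $\sigma$ extends $\sigma$ to a solution.
\end{proof}

We need graphs that also have extension properties like those of the random graph.

\begin{definition}[Rich pair]
Let $G$ be a conflict graph with infinitely many indices, and $D$ a set of solutions of $G$. The pair $(G,D)$ is {\em rich} iff the following hold.
\begin{description}
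\item[$(E1)$] For every index $i$, finite $F\subseteq N\setminus N_i$ and $C\subseteq F$, there are infinitely many $u\in N_i$ such that the nodes of $F$ in conflict with $u$ are exactly those of $C$.
\item[$(E2)$] Every finite selection extends to a member of $D$.
\item[$(E3)$] Let $I_0\subseteq I$ and $F\subseteq\bigcup_{i\in I_0}N_i$ be finite, let $E_1,\ldots,E_n$ be pairwise disjoint finite subsets of $D$, and let $C_1,\ldots,C_n\subseteq F$. Suppose that for each $k$, no member of $E_k$ takes a value in $C_k$. Then there are an index $j\notin I_0$ and distinct $u_1,\ldots,u_n\in N_j$ such that for each $k$, $w(j)=u_k$ for all $w\in E_k$, and the nodes of $F$ in conflict with $u_k$ are exactly those of $C_k$.
\end{description}
\end{definition}

\begin{definition}[Enrichment]
Let $H$ be a conflict graph with at most $\kappa$ nodes. First add to $H$ a set of $\kappa$ {\em spare} indices $j$, each with a single node $d_j$ that conflicts with nothing. The graph $H^*$ has these old and spare indices. Its nodes are generated inductively: if $v$ is a node of $H$ or some $d_j$, $C$ is a finite set of nodes of $H^*$, and $\nu<\kappa$, then $u=(v,C,\nu)$ is a node of $H^*$ with the same index as $v$. We call $v$ the {\em base} of $u$ and write $C(u)$ for $C$. Nodes $u,u'$ of different parts conflict iff their bases conflict, or $u\in C(u')$, or $u'\in C(u)$.
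\end{definition}
The graph $H^*$ has $\kappa$ nodes. Passing to bases turns selections into selections, so if $H$ has no solution, then $H^*$ has none. If $(H_A)$ is a continuous family, so is $(H_A^*)$.

\begin{lemma}\label{enrich}
If $H$ is loose, then $H^*$ satisfies $(E1)$. If $H$ is also flexible, then $(H^*,D)$ is rich for some $D$.
\end{lemma}
\begin{proof}
Adding the spare indices preserves looseness and flexibility, so we count them as indices of $H$. Call a node $u$ of $H^*$ {\em plain} iff $C(u)=\emptyset$, and {\em fresh} for a set $T$ of nodes iff $u\notin C(u')$ for all $u'\in T$. If $|T|<\kappa$, then for all $v$ and $C$ there are $\kappa$ nodes $(v,C,\nu)$ that are fresh for $T$.

For $(E1)$, take a node $v$ of $H$ with index $i$ that conflicts with no base of a node of $F$. Every $(v,C,\nu)$ that is fresh for $F$ is as required.

Now suppose that $H$ is flexible. For each finite selection $\sigma$ of $H^*$ we build a solution $w_\sigma\supseteq\sigma$. The bases of the values of $\sigma$ form a finite selection of $H$; extend it to a solution $\tau$ of $H$. Initially, $w_\sigma$ consists of $\sigma$ together with, for each non-spare $i$ outside the domain of $\sigma$, a plain node with base $\tau(i)$ that is fresh for the range of $\sigma$. This is a selection.

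The remaining values are assigned in $\kappa$ stages, finitely many at each stage. At any stage, let $T_\sigma$ consist of the range of $\sigma$ and the values added to $w_\sigma$ since the initial definition. Then $|T_\sigma|<\kappa$, all other values of $w_\sigma$ are plain, and $w_\sigma$ is defined on fewer than $\kappa$ spare indices. By the definition of conflict,
\begin{quote}
$(*)$ if $w_\sigma$ is undefined at the spare index $j$ and takes no value in $C$, and $u=(d_j,C,\nu)$ is fresh for $T_\sigma$, then $w_\sigma$ remains a selection when we put $w_\sigma(j)=u$.
\end{quote}
A {\em task} is a tuple $(I_0,F,E_1,\ldots,E_n,C_1,\ldots,C_n)$ as in the first sentence of $(E3)$, except that the $E_k$ are sets of finite selections. There are $\kappa$ tasks, and we treat one at each stage, in two steps.
\begin{enumerate}
\item For each $\sigma\in\bigcup_kE_k$, define $w_\sigma$ on the rest of $I_0$, using $(*)$ with $C=\emptyset$.
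\item If for some $k$ and $\sigma\in E_k$, $w_\sigma$ takes a value in $C_k$, do nothing more. Otherwise, choose a spare $j\notin I_0$ at which all $w_\sigma$ with $\sigma\in\bigcup_kE_k$ are undefined. Choose distinct nodes $u_k=(d_j,C_k,\nu_k)$ that are fresh for $F$ and for these finitely many $T_\sigma$. Put $w_\sigma(j)=u_k$ for $\sigma\in E_k$, as $(*)$ allows.
\end{enumerate}
At limits we take unions. By step 1, each $w_\sigma$ ends up as a solution. Let $D$ be the set of these solutions; then $(E2)$ holds. Given data satisfying the hypothesis of $(E3)$, write each member of $\bigcup_kE_k$ as $w_\sigma$ for one $\sigma$. This gives a task. When it was treated, the second alternative of step 2 applied, because assigned values are never changed. The $j$ and $u_k$ chosen there are as required, since $u_k$ is fresh for $F$ and $d_j$ conflicts with nothing.
\end{proof}

\section{Graph models}

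We now also assume that there are two distinct agents $a$ and $b$. We fix indices $I$ and parts $N_i$ with $|I\cup N|\leq\kappa$, and consider conflict graphs on them.

The {\em labels} are the indices, the nodes, and one further label $*$. If $|Atm|=\kappa$, choose distinct atoms $q_\ell$ for the labels $\ell$, and call $q_\ell$ the {\em symbol} of $\ell$. Otherwise $|Agt|=\kappa$. In that case fix an atom $p$, choose distinct agents $c_\ell\notin\{a,b\}$, call $c_\ell$ the symbol of $\ell$, and let $q_\ell$ abbreviate $\neg p\wedge\hat K_{c_\ell}p$. In both cases, $\Lab(\phi)$ is the finite set of indices and nodes whose symbols occur in $\phi$.

\begin{definition}[Graph model]
Let $D$ be a set of solutions of $G$. The model $\m(G,D)$ has a world $r$, a world $w$ for each $w\in D$, and worlds $(w,i,e)$ and $(w,i,e)^+$ for $w\in D$, $i\in I$ and $e\in\{0,1\}$.
\begin{itemize}
\item The set $\{r\}\cup D$ and the sets $\{(w,i,e),(w,i,e)^+\}$ are $a$-classes.
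\item For each $w\in D$, the set $\{w\}\cup\{(w,i,e):i\in I,\ e\in\{0,1\}\}$ is a $b$-class.
\item The world $w$ has label $*$, the worlds $(w,i,0)$ and $(w,i,1)$ have label $i$, and $(w,i,1)^+$ has label $w(i)$. No other world has a label.
\end{itemize}
If the symbols are atoms, $q_\ell$ is true exactly at the worlds with label $\ell$. If they are agents, we add a {\em twin} $\tilde s$ of each world $s$ above, make $p$ true exactly at the twins, and let $\{s,\tilde s\}$ be a $c_\ell$-class whenever $s$ has label $\ell$. All classes not mentioned are singletons, and all atoms not mentioned are false.
\end{definition}
In both cases $q_\ell$ is true exactly at the worlds with label $\ell$, and in a restriction of the model it can be true only at such worlds. For indices $i$ and nodes $v$, put
\[ \chi_i=\hat K_bK_aq_i\wedge\hat K_b(q_i\wedge\neg K_aq_i),\qquad \rho_v=\hat K_b\hat K_aq_v. \]
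Let $\Delta(G)$ be the set of the following formulas, where an empty disjunction is $\bot$:
\begin{description}
\item[$(D1)$] $q_*\imp\Diamond\chi_i$, for $i\in I$;
\item[$(D2)$] $q_*\wedge\langle\psi\rangle\chi_i\imp\bigvee\{\rho_v:v\in N_i\cap\Lab(\psi)\}$, for $i\in I$ and epistemic $\psi$;
\item[$(D3)$] $q_*\imp\neg(\rho_u\wedge\rho_v)$, for nodes $u,v$ that conflict in $G$.
\end{description}

\begin{lemma}\label{delta}
The formulas of $\Delta(G)$ are true at all worlds of $\m(G,D)$.
\end{lemma}
\begin{proof}
Only the worlds $w\in D$ satisfy $q_*$. At such a world, $\rho_v$ is true iff $v$ is a value of $w$. This gives $(D3)$.

For $(D1)$, announce $\neg q_{w(i)}$. This removes exactly the worlds with label $w(i)$. So $(w,i,1)^+$ is removed and $(w,i,0)^+$ is kept. Afterwards $(w,i,1)$ satisfies $K_aq_i$ and $(w,i,0)$ satisfies $q_i\wedge\neg K_aq_i$.

For $(D2)$, it suffices to show that $\langle\psi\rangle\chi_i$ is false at $w$ if $w(i)\notin\Lab(\psi)$. Exchange $(w,i,0)$ with $(w,i,1)$, and $(w,i,0)^+$ with $(w,i,1)^+$, and likewise their twins if any. When the symbol of $w(i)$ is disregarded, this is an automorphism of the model. Hence it preserves the truth set of $\psi$, and it induces such an automorphism of the restriction to that set. So $(w,i,0)$ and $(w,i,1)$ are both removed by the announcement, or both survive and then agree on $K_aq_i$. No other world of the $b$-class of $w$ can satisfy $q_i$. Thus $\chi_i$ cannot hold at $w$ after the announcement.
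\end{proof}

\begin{lemma}\label{extract}
If some maximal consistent theory $y$ includes $\Delta(G)\cup\{q_*\}$, then $G$ has a solution.
\end{lemma}
\begin{proof}
Let $i\in I$. By $(D1)$, $\Box\neg\chi_i\notin y$. Since $y$ is closed under $(R4)$ and maximal, $\langle\psi\rangle\chi_i\in y$ for some epistemic $\psi$. By $(D2)$, we can choose $\sigma(i)\in N_i$ with $\rho_{\sigma(i)}\in y$. By $(D3)$, $\sigma$ is a solution.
\end{proof}

It remains to control all the other formulas. For the rest of this section, $(G,D)$ and $(G',D')$ are rich pairs on the fixed indices and parts, with models $\m$ and $\m'$.

\begin{definition}[Partial isomorphism]
A {\em partial isomorphism} is an injective map $g$ with a finite domain $I_0\cup F\cup E$, where $I_0\subseteq I$, $F\subseteq N$ and $E\subseteq D$ are sent into $I$, $N$ and $D'$ respectively, such that
\begin{itemize}
\item if $v\in F\cap N_i$, then $i\in I_0$ and $g(v)\in N_{g(i)}$;
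\item nodes $u,v\in F$ conflict in $G$ iff $g(u),g(v)$ conflict in $G'$;
\item if $w\in E$ and $i\in I_0$, then $w(i)\in F$ and $g(w(i))=g(w)(g(i))$.
\end{itemize}
\end{definition}
The inverse of a partial isomorphism is a partial isomorphism in the other direction. So the next lemma applies to ranges as well as to domains.

\begin{lemma}\label{extend}
Any index, node or member of $D$ belongs to the domain of some partial isomorphism extending a given partial isomorphism $g$.
\end{lemma}
\begin{proof}
Let $I_0\cup F\cup E$ be the domain of $g$.

\case{Case of an index $i\notin I_0$.} Let $v_1,\ldots,v_n$ be the distinct values at $i$ of the members of $E$. Let $E_k=\{w\in E:w(i)=v_k\}$, and let $C_k$ be the set of nodes of $F$ in conflict with $v_k$. The members of $E_k$ are solutions, so they take no value in $C_k$. By the third clause of the definition and injectivity, the members of $g[E_k]$ take no value in $g[C_k]$. Apply $(E3)$ in $(G',D')$ to the images of $I_0$, $F$, the $E_k$ and the $C_k$. Extend $g$ by $i\mapsto j$ and $v_k\mapsto u_k$.

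\case{Case of a node $v\in N_i$.} By the first case we may assume $i\in I_0$. If $v\notin F$, apply $(E1)$ in $G'$ to $g[F\setminus N_i]$. It gives a node of $N_{g(i)}\setminus g[F]$ with the conflicts required of the image of $v$. This step does not enlarge $I_0$.

\case{Case of a solution $w\in D\setminus E$.} By the second case we may assume $w(i)\in F$ for all $i\in I_0$. Then $g(i)\mapsto g(w(i))$ is a finite selection of $G'$. Take an index $j\notin g[I_0]$. By $(E1)$, the selection can be extended to $j$ by a node that is not the value at $j$ of any member of $g[E]$. By $(E2)$, it extends further to some $w'\in D'$. Then $w'\notin g[E]$, and we add $w\mapsto w'$.
\end{proof}

We say that $g$ {\em covers} $r$, the worlds $w$ in its domain, the worlds $(w,i,e)$ and $(w,i,e)^+$ with $w$ and $i$ in its domain, and the twins of all these. For a covered world $s$, the world $g(s)$ of $\m'$ is obtained by replacing $w$ and $i$ by their images. If $\Lab(\phi)$ is included in the domain of $g$, then $g\phi$ is obtained from $\phi$ by replacing the symbol of each $\ell\in\Lab(\phi)$ by that of $g(\ell)$.

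On covered worlds, $g$ preserves and reflects equality, $R_a$, $R_b$, the label $*$, being a twin, and being the twin of a given world. Moreover, for an index or node $\ell$ in its domain, $s$ has label $\ell$ iff $g(s)$ has label $g(\ell)$. Hence $g$ preserves and reflects, on covered worlds, the interpretation of every atom and agent of $\phi$, up to the renaming that produces $g\phi$.

\begin{lemma}[Invariance Lemma]\label{invariance}
Let $g$ be a partial isomorphism whose domain includes $\Lab(\phi)$. Then $r\in\|\phi\|^{\m}$ iff $r\in\|g\phi\|^{\m'}$.
\end{lemma}
\begin{proof}
Call sets $U,U'$ of worlds of $\m,\m'$ {\em $g$-matched} iff for every partial isomorphism $h\supseteq g$ and every $s$ covered by $h$, $s\in U$ iff $h(s)\in U'$. Such sets are also $h$-matched for all $h\supseteq g$. The two whole domains are $g$-matched. So it suffices to prove the following condition $P(\phi)$.
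\begin{quote}
For all $g$ whose domain includes $\Lab(\phi)$ and all $g$-matched $U,U'$, the sets $\|\phi\|^{\m|U}$ and $\|g\phi\|^{\m'|U'}$ are $g$-matched.
\end{quote}
We prove it by structural induction, first for epistemic formulas and then for all formulas. Let $h\supseteq g$ cover $s$. We may assume $s\in U$, so that $h(s)\in U'$. Atoms were dealt with above, and the Boolean cases are immediate.

\case{Case $\phi=K_c\psi$.} Suppose that $\phi$ is false at $s$ in $\m|U$. Take $s'\in U$ with $sR_cs'$ at which $\psi$ is false. By Lemma~\ref{extend}, some $h'\supseteq h$ covers $s'$. Then $h'(s')$ belongs to $U'$, and it is related to $h(s)$ for the renamed agent. By $P(\psi)$, it falsifies $g\psi$ in $\m'|U'$. Thus $g\phi$ is false at $h(s)$. For the converse, extend the range of $h$ instead of its domain.

\case{Case $\phi=[\psi]\theta$.} By $P(\psi)$, the sets $U_1=\|\psi\|^{\m|U}$ and $U_1'=\|g\psi\|^{\m'|U'}$ are $g$-matched. So $s\in U_1$ iff $h(s)\in U_1'$. By $P(\theta)$, $s\in\|\theta\|^{\m|U_1}$ iff $h(s)\in\|g\theta\|^{\m'|U_1'}$.

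\case{Case $\phi=\Box\theta$.} Suppose that $[\psi]\theta$ is false at $s$ in $\m|U$, with $\psi$ epistemic. By Lemma~\ref{extend}, the domain of some $h'\supseteq h$ includes $\Lab(\psi)$. We already know $P(\psi)$, so $U_1=\|\psi\|^{\m|U}$ and $U_1'=\|h'\psi\|^{\m'|U'}$ are $h'$-matched. Hence $h(s)\in U_1'$. By $P(\theta)$ applied to $h'$, the formula $h'\theta=g\theta$ is false at $h(s)$ in $\m'|U_1'$. As $h'\psi$ is epistemic, $g\phi$ is false at $h(s)$ in $\m'|U'$. For the converse, given an epistemic $\psi'$, extend $h$ so that its range includes $\Lab(\psi')$. Then $\psi'=h'\psi$ for an epistemic $\psi$, and the same argument applies.
\end{proof}

\section{Incompleteness}

The first proposition reduces every $\Sigma^1_1$ set continuously to the satisfiability of maximal consistent theories. Together with Lemma~\ref{upper}, it says that this problem is $\Sigma^1_1$-complete.

\begin{proposition}\label{main}
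Suppose that $\kappa$ is uncountable and that there are at least two agents. Let $X\subseteq\powerset(J)$ be $\Sigma^1_1$. There are a continuous map $A\mapsto x_A$ from $\powerset(J)$ into $W^c$, an agent $a$ and an epistemic formula $q_*$ such that for all $A$:
\begin{enumerate}
\item every subset of $x_A$ of size less than $\kappa$ is satisfiable;
\item if $A\in X$, then $x_A$ is satisfiable;
\item if $A\notin X$, then $\hat K_aq_*\in x_A$ but no maximal consistent theory includes $K_ax_A\cup\{q_*\}$, and so $x_A$ is unsatisfiable.
\end{enumerate}
\end{proposition}
\begin{proof}
We may assume that
\begin{quote}
$(\dagger)$ for all $A\subseteq J$ and all $J_0\subseteq J$ of size less than $\kappa$, some member of $X$ agrees with $A$ on $J_0$.
\end{quote}
Indeed, add to $J$ a disjoint set $J'$ of size $\kappa$, and replace $X$ by the set of all $A\subseteq J\cup J'$ with $A\cap J\in X$ or $A\cap J'\neq\emptyset$. This set is $\Sigma^1_1$ by Lemma~\ref{closure}, it satisfies $(\dagger)$, and a map for it restricts to a map for $X$.

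Let $G_A=H_A^*$, with $H_A$ as in Lemma~\ref{hide}. This family is continuous, and $G_A$ has no solution if $A\notin X$. By Lemma~\ref{enrich}, every $G_A$ satisfies $(E1)$, and for $A\in X$ we can choose $D_A$ such that $(G_A,D_A)$ is rich. For $A\in X$, let $\m_A=\m(G_A,D_A)$, with the same symbols for all $A$.

For each $\phi$ choose a finite $J(\phi)\subseteq J$, depending only on $\Lab(\phi)$, such that $A\cap J(\phi)$ determines the conflicts of $G_A$ among the nodes of $\Lab(\phi)$. Let $\mathit{id}_\phi$ be the identity on $\Lab(\phi)$ and on the indices of its nodes. If $A',A''\in X$ agree on $J(\phi)$, then $\mathit{id}_\phi$ is a partial isomorphism between their rich pairs. By Lemma~\ref{invariance}, $\phi$ then has the same truth value at $r$ in $\m_{A'}$ and in $\m_{A''}$. In view of $(\dagger)$, we can therefore define, for every $A\subseteq J$,
\[ \phi\in x_A \quad\mbox{iff}\quad r\in\|\phi\|^{\m_{A'}} \mbox{ for some, or equivalently all, } A'\in X \mbox{ agreeing with } A \mbox{ on } J(\phi). \]
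This map is continuous.

\case{Items 1 and 2.} Let $\Gamma\subseteq x_A$ have size less than $\kappa$. Then so has $\bigcup_{\phi\in\Gamma}J(\phi)$. By $(\dagger)$, some $A'\in X$ agrees with $A$ on this set, and $\Gamma$ is true at $r$ in $\m_{A'}$. If $A\in X$, then all of $x_A$ is true at $r$ in $\m_A$.

\case{The set $x_A$ belongs to $W^c$.} It contains $\phi$ or $\neg\phi$ for each $\phi$, because $J(\neg\phi)=J(\phi)$. It is finitely satisfiable by item 1. Hence it contains all valid formulas, omits $\bot$, and is closed under $(R0)$.

For $(R4)$, suppose $\theta=\xi(\Box\phi)\notin x_A$. Take $A'\in X$ agreeing with $A$ on $J(\theta)$. For some epistemic $\psi$, the formula $\theta'=\xi([\psi]\phi)$ is false at $r$ in $\m_{A'}$. The map $\mathit{id}_\theta$ preserves and reflects conflicts from $G_{A'}$ to $G_A$. Extend it to an injective map $g$, defined on $\Lab(\theta')$ and on the indices of its nodes, that respects parts and still has this property. This is possible: send the new indices to unused ones, and then choose images for the new nodes one at a time, by $(E1)$ in $G_A$. Now take $A''\in X$ agreeing with $A$ on $J(g\theta')$. The nodes in the range of $g$ are those of $\Lab(g\theta')$, so $g$ is a partial isomorphism from $(G_{A'},D_{A'})$ to $(G_{A''},D_{A''})$. By Lemma~\ref{invariance}, $g\theta'$ is false at $r$ in $\m_{A''}$. Thus $g\theta'\notin x_A$. Since $g$ fixes $\Lab(\theta)$ pointwise, $g\theta'$ is the premise $\xi([g\psi]\phi)$ of our instance of $(R4)$.

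\case{Item 3.} Each $D_{A'}$ is nonempty by $(E2)$, so $\hat K_aq_*\in x_A$. Let $\theta\in\Delta(G_A)$, and let $A'\in X$ agree with $A$ on $J(K_a\theta)$. Then $\theta\in\Delta(G_{A'})$, since $(D1)$ and $(D2)$ do not depend on the conflicts, and the two nodes of a formula $(D3)$ belong to $\Lab(\theta)$. By Lemma~\ref{delta}, $K_a\theta\in x_A$. Hence $\Delta(G_A)\subseteq K_ax_A$. If $A\notin X$, then by Lemma~\ref{extract} no maximal consistent theory includes $K_ax_A\cup\{q_*\}$. But a world satisfying $x_A$ would have an $a$-accessible world satisfying $q_*$, and the formulas true there would form such a theory.
\end{proof}

\begin{proposition}\label{norules}
Suppose that $\kappa$ is uncountable and that there are at least two agents. For every $\Sigma^1_1$ set $\rules$ of sound rules, there is an unsatisfiable maximal consistent theory that is closed under $\rules$ and all of whose subsets of size less than $\kappa$ are satisfiable. Consequently, $\rules$ is not strongly complete, even together with $(R4)$ and all sound rules with fewer than $\kappa$ premises.
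\end{proposition}
\begin{proof}
By Lemma~\ref{closure}, there is a $\Sigma^1_1$ set $X\subseteq\powerset(\kappa)$ whose complement is not $\Sigma^1_1$. Apply Proposition~\ref{main} to $X$. Let $Z$ be the set of all $A$ such that $x_A$ is not closed under $\rules$. By Lemmas~\ref{closure} and~\ref{violate}, $Z$ is $\Sigma^1_1$. A satisfiable maximal theory is closed under all sound rules, so $Z$ is disjoint from $X$. Since $Z$ is not the complement of $X$, there is an $A$ outside both. The theory $x_A$ is as required.

Let $(\Gamma,\phi)$ be sound, with $|\Gamma|<\kappa$ and $\Gamma\subseteq x_A$. The unsatisfiable set $\Gamma\cup\{\neg\phi\}$ is not included in $x_A$, so $\phi\in x_A$. Thus $x_A$ is closed under all the rules mentioned. Yet $(x_A,\bot)$ is sound and $\bot\notin x_A$.
\end{proof}

This gives the exact scope of the lemmas of \cite{bvd}.

\begin{proposition}\label{threshold}
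For nonempty sets $Atm$ and $Agt$, the following are equivalent:
\begin{enumerate}
\item $Atm$ and $Agt$ are both countable, or there is only one agent;
\item the Lindenbaum Lemma holds;
\item the Truth Lemma holds;
\item every maximal consistent theory is satisfiable;
\item some $\Sigma^1_1$ set of sound rules is strongly complete.
\end{enumerate}
\end{proposition}
\begin{proof}
Condition 1 implies 2 by Lemmas~\ref{source} and~\ref{single}, 2 implies 3 by Lemma~\ref{source}, and 3 clearly implies 4. By Proposition~\ref{norules}, each of 4 and 5 implies 1.

It remains to derive 5 from 2. Take the members of $APAL$ as rules without premises, together with $(R0)$ and $(R4)$. These are $\kappa$ sound rules. The closure $x$ of a set $\Gamma$ under them is a theory. If $\phi\notin x$, then $x+\neg\phi$ is consistent, so it is satisfiable by 2 and 3. Hence $(\Gamma,\phi)$ is not sound.
\end{proof}

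\section{Conclusion}

With at least two agents, the countability assumption in the canonical model construction for $APAL$ cannot be weakened, either for atoms or for agents. Already $\aleph_1$ atoms and two agents, or one atom and $\aleph_1$ agents, defeat every $\Sigma^1_1$ set of sound rules. Completeness for single formulas is not affected.

Large cardinals do not help, and here $APAL$ differs from other logics with infinitary rules. If $\kappa$ is weakly compact, a modal logic of size $\kappa$ that translates into $L_{\omega_1\omega}$, such as propositional dynamic logic, is strongly complete for its $\kappa$ sound rules with fewer than $\kappa$ premises. By Proposition~\ref{norules}, this fails for multi-agent $APAL$ at every uncountable $\kappa$.

When there are $\kappa$ atoms, the proofs of Propositions~\ref{main} and~\ref{norules} use little about the range of $\Box$: it is a set of epistemic formulas that contains the negated atoms and is closed under renaming atoms. They therefore apply, with the axiom for $\Box$ and $(R4)$ restricted accordingly, to quantification over Boolean announcements \cite{bapal}.

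Under the assumptions of Proposition~\ref{norules}, the least size of a strongly complete set of sound rules lies between $\kappa^+$ and $2^\kappa$. We do not know whether it is always $2^\kappa$.

\end{document}
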